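# The Optimal Trade-off between Stability and Convergence, with and without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

An iterative learning algorithm should lower its training error quickly and react little to any single sample. For smooth convex losses, Chen, Jin and Yu (2018) proved that uniform stability plus optimization error is at least the minimax statistical error. This does not determine how well an algorithm of a given stability can optimize.

We bound that quantity directly. For convex $L$-Lipschitz smooth losses on a ball of radius $R$, the best optimization error at stability $\gamma\ge 2LR/n$ is $L^2R^2/(2n\gamma)$, up to an additive $LR/(2n)$. The best sum of the two errors is therefore asymptotic to $\sqrt2LR/\sqrt n$. For $\alpha$-strongly convex losses it is asymptotic to $2L^2/(\alpha n)$, and we remove the offset in the convergence lower bounds of Chen et al. for gradient descent and its stochastic version. We then drop convexity and ask only for a nearly stationary point that is no worse than the initialization. Up to logarithmic factors, the best error becomes $(n\gamma)^{-2/3}$ and the best sum becomes $n^{-2/5}$, which is polynomially larger than the statistical error. In particular, the convergence rate $1/T$ then costs stability $T^{3/2}/n$ instead of $T/n$.

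## 1 Introduction

The expected excess risk of a learning algorithm is at most its optimization error plus its uniform stability (Bousquet and Elisseeff, 2002). Chen, Jin and Yu (2018) combined this inequality with Le Cam's method. Their main theorem says that, for convex $\beta$-smooth losses on a domain of size $R$, every algorithm using $n$ samples satisfies

$$\mathcal E_{\rm stab}+\mathcal E_{\rm opt}\ \ge\ \text{minimax excess risk}\ \ge\ \frac{\beta R^2}{C\sqrt n}. \tag{1}$$

Under strong convexity the right-hand side becomes $\beta R^2/(Cn)$.

The passage through statistics loses information. Inequality (1) is silent once the stability exceeds the minimax risk, and it never certifies an optimization error above that risk. Under strong convexity, the resulting convergence bounds carry a negative offset, as Chen et al. point out. Three questions remain. What is the exact trade-off? Can the offset be removed? Does the trade-off change without convexity?

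We answer these questions by arguing from stability itself. In the two convex settings, a short coupling argument gives the sharp form of (1), with the optimal leading constants. It shows that projected gradient descent on convex losses has the best possible error for its stability, including the constant, as $n\to\infty$.

Most of the work concerns smooth losses that need not be convex. There we show, up to logarithms, that a $\gamma$-stable algorithm can do no better than run a variance-reduced method on $\gamma n$ randomly chosen samples. The lower bound applies even to algorithms that know all $n$ loss functions completely and have unlimited computation.

### 1.1 Related work

**Algorithmic stability.** Hardt et al. (2016) bounded the stability of stochastic gradient descent for convex and nonconvex losses. Lei (2023) related stability to population gradients. Attia and Koren (2021) showed that Nesterov's method can be exponentially unstable. Attia and Koren (2022) and Vary et al. (2024) designed stable accelerated methods for convex losses. The optimality claims in these last two papers concern orders of magnitude and rest on the reduction (1).

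**Lower bounds under a stability constraint.** The closest work to our convex results is that of Chakraborty, Luo and Barber (2026). They bound the risk of stable estimators by coupling two samples, and find the exact curve for estimating a bounded scalar mean. Lemma 8 applies the same coupling idea to the optimization error.

**Lower bounds on convergence rate.** Carmon et al. (2020), Arjevani et al. (2023) and Peng et al. (2026) bound the number of oracle calls needed to find stationary points. Those bounds do not constrain an algorithm with full access to the empirical risk. We borrow from Carmon et al. the device of switching on the terms of an objective one after another.

**Fingerprinting.** Accurate estimates of a high-dimensional mean correlate with many individual samples (Bun et al., 2014; Dwork et al., 2015; Attias et al., 2024). We use the Beta-prior form of this argument, due to Steinke and Ullman (2017). Posing many queries in sequence and disabling the samples already identified comes from adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Our task is to build such an interaction into one smooth loss, although the algorithm can inspect all future queries in advance.

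### 1.2 Organization of the paper

Section 2 fixes the definitions and Section 3 states the trade-offs. Section 4 gives the algorithms that attain them and derives convergence lower bounds. Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Optimization error and algorithmic stability

A problem consists of a domain $\Omega\subseteq\mathbb R^d$, a sample space $\mathcal Z$ and a loss $l(\theta;z)$. The empirical risk of $S=(z_1,\dots,z_n)$ is $F_S=\frac1n\sum_i l(\cdot;z_i)$. An algorithm knows the problem and maps $S$ to a possibly random point $\hat\theta_S\in\Omega$. The $T$-th iterate of an optimization method is one example.

For a class $\mathcal L$ of problems, define

$$\mathcal E_{\rm stab}(n,\mathcal L)=\sup_{l\in\mathcal L}\ \sup_{S,S',z}\big|\mathbb E\,l(\hat\theta_S;z)-\mathbb E\,l(\hat\theta_{S'};z)\big|,$$

$$\mathcal E_{\rm opt}(n,\mathcal L)=\sup_{l\in\mathcal L}\ \sup_P\ \mathbb E_{S\sim P^n}\big[F_S(\hat\theta_S)-\inf_\Omega F_S\big].$$

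Here $S$ and $S'$ differ in one entry, and expectations include the algorithm's randomness. For deterministic algorithms these are the quantities in (1). For randomized algorithms we follow Hardt et al. (2016).

### 2.2 Optimization settings

Norms are Euclidean, and $\beta$-smooth means that the gradient is $\beta$-Lipschitz. The dimension is unrestricted in all three classes below.

- In $\mathcal L_{\rm c}$, the domain is a ball about $0$ of radius at most $R$. Each $l(\cdot;z)$ is convex, $L$-Lipschitz and $\beta$-smooth on it.
- In $\mathcal L_{\rm sc}$, each loss is in addition $\alpha$-strongly convex, where $0<\alpha\le\beta$.
- In $\mathcal L_{\rm s}$, the domain is $\mathbb R^d$. Each loss is $\beta$-smooth with values in $[0,\beta R^2]$.

The normalization that Chen et al. use when applying (1) corresponds to $L=2\beta R$.

Without convexity we measure convergence by the *local error*

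$$e_F(\theta)=\max\Big\{\frac{\|\nabla F(\theta)\|^2}{2\beta},\ F(\theta)-F(0)\Big\}.$$

It is small when $\theta$ is nearly stationary and not much worse than the initial point $0$. For a descent method only the first term matters. Smoothness gives $e_F(\theta)\le F(\theta)-\inf F$, so the local error is a relaxation of the optimization error. We write

$$\mathcal E_{\rm loc}(n,\mathcal L_{\rm s})=\sup_{l\in\mathcal L_{\rm s}}\sup_P\ \mathbb E_{S\sim P^n}\,e_{F_S}(\hat\theta_S).$$

The letters $c,C$ denote positive universal constants that may change from line to line.

## 3 Trade-off between stability and convergence rate

### 3.1 Trade-off in the convex smooth setting

**Theorem 1.** *Let $\gamma\ge2LR/n$. Every algorithm with $\mathcal E_{\rm stab}(n,\mathcal L_{\rm c})\le\gamma$ satisfies*

$$\mathcal E_{\rm opt}(n,\mathcal L_{\rm c})\ge\frac{L^2R^2}{2n\gamma}-\frac{LR}{2n},$$

*and some such algorithm has error at most $L^2R^2/(2n\gamma)$. For $n\ge32$, the infimum over all algorithms satisfies*

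$$\frac{\sqrt2LR}{\sqrt n}-\frac{LR}{2n}\ \le\ \inf\,(\mathcal E_{\rm stab}+\mathcal E_{\rm opt})\ \le\ \frac{\sqrt2LR}{\sqrt n}.$$

The order $n^{-1/2}$ is that of (1), whose proof gives a constant below $1/300$ in these units. No improvement of the statistical step could yield $\sqrt2$, because averaged stochastic gradient descent has excess risk at most $LR/\sqrt n$ (Nemirovski et al., 2009).

Substituting $\gamma=s(T)/n$ gives a convergence lower bound at every sample size.

**Corollary 2.** *If the $T$-th iterate of an algorithm has stability at most $s(T)/n$ on $\mathcal L_{\rm c}$, with $s(T)\ge2LR$, then its optimization error is at least $L^2R^2/(2s(T))-LR/(2n)$.*

### 3.2 Trade-off in the strongly convex smooth setting

Exact empirical risk minimization has stability at most $2L^2/(\alpha n)$. Improving on this by any fixed factor costs an error that does not vanish as $n$ grows.

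**Theorem 3.** *Let $r_0=\min\{R,L/(4\alpha)\}$ and $\delta\in(0,1]$. Every algorithm with $\mathcal E_{\rm stab}(n,\mathcal L_{\rm sc})\le(1-\delta)\,2L^2/(\alpha n)$ satisfies*

$$\mathcal E_{\rm opt}(n,\mathcal L_{\rm sc})\ge\frac{\alpha r_0^2\delta^4}{16}-\frac{Lr_0\delta}{2n}.$$

*For fixed $L,R,\alpha$, it follows that*

$$\inf\,(\mathcal E_{\rm stab}+\mathcal E_{\rm opt})=\frac{2L^2}{\alpha n}\big(1-O(n^{-1/3})\big).$$

When $L=2\beta R$, this exceeds the earlier bound $\beta R^2/(Cn)$ by a factor of the order of the condition number $\beta/\alpha$. Theorems 1 and 3 are proved in Appendix A.1.

### 3.3 Trade-off in the smooth setting

**Theorem 4.** *There are universal constants $c,C>0$ such that the following hold whenever $1/n\le\gamma\le c$.*

*(a) Every algorithm with $\mathcal E_{\rm stab}(n,\mathcal L_{\rm s})\le\gamma\beta R^2$ satisfies*

$$\mathcal E_{\rm loc}(n,\mathcal L_{\rm s})\ge\frac{c\,\beta R^2}{(n\gamma)^{2/3}\log^2n}.$$

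*(b) Some randomized first-order algorithm with this stability satisfies*

$$\mathcal E_{\rm loc}(n,\mathcal L_{\rm s})\le C\beta R^2\Big(\frac{\log n}{n\gamma}\Big)^{2/3}.$$

Optimizing over $\gamma$ gives the counterpart of (1). For large $n$,

$$\frac{c\,\beta R^2}{n^{2/5}\log^{6/5}n}\ \le\ \inf\,(\mathcal E_{\rm stab}+\mathcal E_{\rm loc})\ \le\ C\beta R^2\Big(\frac{\log n}{n}\Big)^{2/5}. \tag{2}$$

With $n$ samples, the local error of the *population* risk can be made $O(\beta R^2(\log n/n)^{2/3})$, by Proposition 7. So (2) is polynomially larger than the corresponding minimax error. The hard losses are constant outside the ball of radius $R$, so part (a) does not rely on the domain being unbounded.

The proof, in Appendix A.2, has the following plan. For a small $g$, the empirical risk has a valley along which about $1/g$ mean estimation problems are posed in turn. The means have norm about $g$, and a point of small local error must solve a constant fraction of these problems.

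Each solution correlates with at least $cg^{-2}$ samples. Those samples then receive unrelated signals in all later problems, so $cg^{-3}$ distinct samples are used in total. Between problems the valley stretches distances by a polynomial factor, which lets a bounded smooth loss detect whether a given sample was used. Stability allows only $Cn\gamma$ detections, so $g^{-3}\le Cn\gamma$.

## 4 Stability of optimization algorithms and implications for convergence lower bounds

### 4.1 Stability bounds

The algorithms below are known, and the stability arguments follow Bousquet and Elisseeff (2002) and Hardt et al. (2016). Appendix B includes proofs because we need the exact constants and the local error.

**Proposition 5.** *Let $\alpha,\lambda\ge0$ with $\alpha+\lambda>0$, where $\alpha=0$ refers to $\mathcal L_{\rm c}$. The minimizer of $F_S+\frac\lambda2\|\cdot\|^2$ over $\Omega$ has*

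$$\mathcal E_{\rm stab}\le\frac{2L^2}{(\alpha+\lambda)n},\qquad\mathcal E_{\rm opt}\le\frac{\lambda^2R^2}{2\alpha+4\lambda}.$$

**Proposition 6.** *In the same settings, $T$ steps of projected gradient descent (GD) or projected stochastic gradient descent (SGD), started at $0$ with step size $\eta\le1/\beta$, have stability at most $\frac{2\eta L^2}{n}\sum_{t=0}^{T-1}(1-\eta\alpha)^t$.*

**Proposition 7.** *Let $l\in\mathcal L_{\rm s}$, let $P$ be any distribution, and put $F=\mathbb E_Pl(\cdot;z)$. For each integer $k\ge1$, a version of SPIDER (Fang et al., 2018) achieves $\mathbb E\,e_F\le6\beta R^2/k^2$. It uses at most $2k^2$ iterations and $Ck^3\log(2k)$ independent draws from $P$. When $P$ is the empirical distribution of $S$, its stability is at most $C\beta R^2k^3\log(2k)/n$.*

### 4.2 Consequences for the convergence lower bound

As in Chen et al., a convergence rate is a guarantee that holds for all $n$. Table 1 therefore reports bounds on the supremum over $n$ of the error.

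| Method and class | Stability | Convergence lower bound | Convergence upper bound |
|---|---|---|---|
| GD, $\mathcal L_{\rm c}$, $\eta T\ge R/L$ | $\frac{2\eta L^2T}{n}$ | $\frac{R^2}{4\eta T}$ | $\frac{R^2}{4\eta T}$ |
| GD, $\mathcal L_{\rm sc}$ | $\frac{2L^2}{\alpha n}(1-(1-\eta\alpha)^T)$ | $\frac{\alpha r_0^2}{16}(1-\eta\alpha)^{4T}$ | $LR(1-\eta\alpha)^T$ |
| SPIDER, $\mathcal L_{\rm s}$, $T=2k^2$ | $\frac{C\beta R^2T^{3/2}\log T}{n}$ | $\frac{c\beta R^2}{T\log^{8/3}T}$ | $\frac{12\beta R^2}{T}$ |

*Table 1. Each lower bound holds for every algorithm with the stated stability. In particular, the first two also hold for SGD.*

**Convex losses.** The lower bound is Corollary 2 with $n\to\infty$. The upper bound is the known tight rate of projected GD for objectives that are convex and smooth on $\mathbb R^d$ (Drori, 2014; Teboulle and Vaisbourd, 2023). Stability alone thus recovers the exact worst-case constant of this method.

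**Strongly convex losses.** Take $\delta=(1-\eta\alpha)^T$ in Theorem 3 and let $n\to\infty$. This gives a geometric lower bound without an offset, which is the form Chen et al. sought. The upper bound is the usual contraction estimate.

**Smooth losses.** Suppose the stability is at most $\beta R^2s(T)/n$ for all $n$, with $s(T)\ge2$. Theorem 4 with $n=\lceil s(T)/c\rceil$ gives local error at least

$$\frac{c\,\beta R^2}{s(T)^{2/3}\log^2s(T)}.$$

Hence no algorithm keeps both the rate $O(1/T)$ and the stability $O(T/n)$ without convexity. That rate requires $s(T)=\Omega(T^{3/2}/\log^3T)$.

## 5 Discussions

Theorem 4 leaves a polylogarithmic gap, and its upper bound uses randomization. Its lower bound needs a very large finite dimension, so the trade-off in a prescribed dimension remains open. The proof also uses both terms of the local error. We do not prove the same bound for algorithms that may return a stationary point whose risk is substantially higher than the initial risk.

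## Appendix A. Proof of main results

### A.1 Proof of Theorems 1 and 3

Both theorems follow from a converse to Proposition 5.

**Lemma 8.** *Let $\alpha\ge0$, $\lambda>0$, $0<r\le R$ and $G=L-\alpha r$, and assume $(\alpha+\lambda)r\le G$. If $\mathcal E_{\rm stab}\le\gamma:=2G^2/((\alpha+\lambda)n)$, then*

$$\mathcal E_{\rm opt}\ge\frac{\lambda^2r^2}{2\alpha+4\lambda}-\frac{Gr}{2n}.$$

For Theorem 1, apply Lemma 8 and Proposition 5 with $\alpha=0$, $r=R$ and $\lambda=2L^2/(n\gamma)$. The minimum of $\gamma+L^2R^2/(2n\gamma)$ is $\sqrt2LR/\sqrt n$, attained at $\gamma=LR/\sqrt{2n}$. An algorithm with stability below $2LR/n$ has error at least $LR/4-LR/(2n)$, which suffices when $n\ge32$.

For Theorem 3, take $r=\delta r_0$ and $\lambda=\alpha\delta/2$. Then $G\ge L(1-\delta/4)\ge(\alpha+\lambda)r$, and

$$\frac{G^2}{\alpha+\lambda}\ge\frac{L^2}{\alpha}\cdot\frac{1-\delta/2}{1+\delta/2}\ge(1-\delta)\frac{L^2}{\alpha},\qquad\frac{\lambda^2r^2}{2\alpha+4\lambda}\ge\frac{\alpha r_0^2\delta^4}{16}.$$

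This proves the first claim. Put $\gamma_0=2L^2/(\alpha n)$. Proposition 5 with $\lambda=0$ achieves a sum of at most $\gamma_0$. Any algorithm that does so has stability $(1-\delta)\gamma_0$ and error at most $\delta\gamma_0$ for some $\delta\in[0,1]$. The first claim then forces $\delta^3=O(1/n)$.

**Proof of Lemma 8.** Let $\Omega=[-r,r]$, $\mathcal Z=\{-1,0,1\}$ and $l(\theta;z)=\alpha\theta^2/2-Gz\theta$. This loss belongs to the class. Since $l(\theta;-1)-l(\theta;1)=2G\theta$, changing one sample changes $\mathbb E\hat\theta$ by at most $\gamma/G$.

Put $a=(\alpha+2\lambda)/(\alpha+\lambda)^2$ and $p=r/(aG)\le1$. Let $S$ have i.i.d. Bernoulli$(p)$ entries, $N$ of which equal $1$, and put $b=GN/n$. The samples $S$ and $-S$ differ in $N$ entries. Given $S$, therefore,

$$\mu:=\tfrac12\big(\mathbb E\hat\theta_S-\mathbb E\hat\theta_{-S}\big)\le\frac{N\gamma}{2G}=\frac b{\alpha+\lambda}.$$

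By Jensen's inequality, the average of the expected empirical risks on $S$ and $-S$ is at least $\alpha\mu^2/2-b\mu\ge-ab^2/2$. Both minimal risks are at most $\alpha r^2/2-br$. The average optimization error is thus at least

$$br-\frac{\alpha r^2}2-\frac{ab^2}2=\frac{\lambda^2r^2}{2\alpha+4\lambda}-\frac a2\Big(b-\frac ra\Big)^2.$$

Finally, $\mathbb Eb=r/a$ and $\frac a2\operatorname{Var}b\le aG^2p/(2n)=Gr/(2n)$. Both $S$ and $-S$ are i.i.d. samples, so one of their two laws gives the claim. ∎

### A.2 Proof of Theorem 4

By scaling, take $\beta=R=1$. For part (b), apply Proposition 7 with the largest $k$ whose stability bound is at most $\gamma$. If there is no such $k$, then $n\gamma\le C$ and the output $0$ suffices.

For part (a), let $C_*$ be a large universal constant and assume $1/n\le\gamma\le1/C_*$. Set

$$g=(C_*n\gamma)^{-1/3},\quad K=\Big\lfloor\frac1{8g}\Big\rfloor,\quad\kappa=\frac{g^{-2}-1}2,\quad J=n^2,\quad A=3n^3,$$

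$$M=10^4,\quad B=MA,\quad H=\lceil\log(2Bn)\rceil,\quad\nu=10^{-4}g/H.$$

Then $n\ge g^{-3}\ge C_*$, $\ 1/9\le gK\le1/8$, and $10\le H\le C\log n$. We write $o(1)$ for a quantity that tends to zero as $C_*\to\infty$, uniformly in $n$ and $\gamma$. An integer $D$ will be taken sufficiently large in terms of $n$ and $g$. The constants $c,C$ below depend on neither $D$ nor $C_*$. It suffices to prove $\mathcal E_{\rm loc}\ge c\nu^2$.

**The distributions.** Consider the tree with levels $V_t=(\{\pm1\}^D\times\{1,\dots,J\})^{t-1}$, for $1\le t\le K+1$. The children of a node $v$ are written $(v,y,o)$.

For $t\le K$, $v\in V_t$ and each *label* $k\in\mathbb Z^{t-1}$, draw a hidden vector $m_{v,k}\in\mathbb R^D$. All coordinates of all the vectors $\sqrt D\,m_{v,k}$ are independent, with density proportional to $(1-s^2)^{\kappa-1}$ on $[-1,1]$. Thus $\mathbb E\|m_{v,k}\|^2=1/(2\kappa+1)=g^2$.

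Given $m$, a data point $z=(z_v)\sim P_m$ is generated from the root downward, together with labels $k_z(v)$. The root has the empty label. At a node $v$ of level at most $K$, draw $z_v\in\{\pm D^{-1/2}\}^D$ with independent coordinates and mean $m_{v,k_z(v)}$. Then set

$$k_z(v,y,o)=\Big(k_z(v),\ \Big\lfloor\frac{\langle y,z_v\rangle+o}{J}\Big\rfloor\Big).$$

Define reference labels $k_*(v)$ by the same recursion, with $z_v$ replaced by $m_v^*:=m_{v,k_*(v)}$. We say that $z$ is *marked* at $v$ if $k_z(v)\ne k_*(v)$. A point marked at $v$ is marked at all descendants of $v$.

**Answers and random paths.** An *answer* is a tuple $x=(x_1,\dots,x_K)$ with $x_t\in(\mathbb R^D)^{V_t}$. Put $w_t=x_t/\sqrt{1+\|x_t\|^2}$. The answer defines a random path from the root, as follows.

Let $\psi_v>0$ be the square root of the probability of visiting $v\in V_t$. Put $\zeta_v=w_{t,v}/\psi_v$, and let $\bar\zeta_v$ be its projection onto the ball of radius $M$. From $v$ the path moves to $(v,y,o)$. Here $o$ is uniform and, independently, $y$ has independent coordinates with means $\tanh(A\bar\zeta_{v,j})$.

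Write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation over the node $v$ visited at level $t$. Note that $\mathbb E_t\|\zeta_v\|^2=\|w_t\|^2\le1$. Define

$$r_{z,t}(x)=\mathbb E_t\langle\zeta_v,z_v\rangle=\sum_{v\in V_t}\psi_v\langle w_{t,v},z_v\rangle,\qquad b_{z,t}(x)=\mathbb P_t(z\text{ is marked at }v).$$

A fresh data point is rarely marked. Fix $m$ and $x$, and let $z\sim P_m$. If $z$ is unmarked at $v$, then $\langle y,z_v-m_v^*\rangle$ has conditional mean zero and variance at most one. The two labels at $(v,y,o)$ differ for at most $|\langle y,z_v-m_v^*\rangle|+1$ values of $o$. Hence

$$\mathbb E_{z\sim P_m}\,b_{z,t}(x)\le2K/J\le1/n. \tag{3}$$

**Lemma 9.** *There are functions $\tilde r_{z,t}(x_1,\dots,x_t)$ and $\tilde b_{z,t}(x_1,\dots,x_{t-1})$, uniformly within $1/n$ of $r_{z,t}$ and $b_{z,t}$, that are $C$-Lipschitz and $C$-smooth in the variables $(e^{(t-s)H}x_s)_s$. Moreover, $\|\nabla_{x_t}\tilde r_{z,t}-\nabla_{x_t}r_{z,t}\|\le C/n$.*

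**The valley.** Let $X$ be the space of pairs $p=(\tau,x)$ with $\tau\in\mathbb R$. Let $\Lambda_\tau$ multiply each block $x_t$ by $\exp((\tau-tH)_+)$. At $p$ we use the chart

$$\chi_p(h_0,h')=(\tau+h_0,\ x+\Lambda_\tau^{-1}h'),$$

and write $\nabla_pq=\nabla(q\circ\chi_p)(0)$. Call $q:X\to\mathbb R$ *regular* if, for every $p$, the function $q\circ\chi_p$ is $C$-Lipschitz and $C$-smooth on the unit ball.

Fix a smooth nondecreasing function $a$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $a_t(\tau)=a(\tau-tH)$. Fix a smooth odd function $\sigma$ with $|\sigma|\le1$, $0\le\sigma'\le1$, $|\sigma''|\le C$, and $\sigma(s)=s$ for $|s|\le1/2$. Define

$$U(p)=\nu\int_0^\tau\big(2a_{K+1}(s)-1\big)\,ds+g\sum_{t=1}^K\Big(\sqrt{1+\|x_t\|^2}-1+\frac{a_t(\tau)^2}{216}-\frac{a_t(\tau)}{432}\Big),$$

$$s_z(p)=\sum_{t=1}^Ka_t(\tau)\,\tilde r_{z,t}(x),\qquad q_z=U-\sigma(s_z).$$

The integral term of $U$ is at least $-3\cdot10^{-4}gK$. Also $U\ge-1$, and $U$ has compact sublevel sets.

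We will test stability with the functions

$$q_z^\circ(p)=\sum_{t=1}^{K+1}\big(a_t(\tau+1)-a_{t+1}(\tau+1)\big)\,\tilde b_{z,t}(x),\qquad\text{where }a_{K+2}:=0.$$

The weights in this sum are nonnegative and add up to at most one. We have $q_z^\circ=\tilde b_{z,t}$ when $\tau\in[tH,tH+1]$, and $q_z^\circ=\tilde b_{z,K+1}$ when $\tau\ge(K+1)H$.

All these functions are regular. For $U$ this follows from $g\sqrt K\le1$ and $\|\Lambda_\tau^{-1}\|\le1$. On the unit ball of the chart at $p$, the $t$-th summand of $s_z$ or $q_z^\circ$ vanishes unless $\tau\ge tH-1$. In that case, Lemma 9 bounds the Lipschitz and smoothness constants of $\tilde r_{z,t}$ and $\tilde b_{z,t}$ in the chart by $Ce^{-(\tau-tH)}$. These bounds are summable over $t$, and at most two of the weights vary on the ball.

Given $S=(z_1,\dots,z_n)$, put $Q=\frac1n\sum_iq_{z_i}$. The next lemma is the core of the proof.

**Lemma 10.** *Draw $m$ and then $S\sim P_m^n$. Let $p\in X$ be any randomized function of $S$. With probability at least $0.9$, the following implication holds:*

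$$\|\nabla_pQ\|<\nu\ \text{ and }\ Q(p)\le10^{-5}\quad\Longrightarrow\quad\sum_iq_{z_i}^\circ(p)\ge cg^{-3}.$$

The last ingredient transfers regular functions to Euclidean space.

**Lemma 11.** *There are a dimension $d$ and measurable maps $\pi:\mathbb R^d\to X$ and $\omega:\mathbb R^d\to[0,1]$ with the following properties. We have $\pi(0)=(0,0)$ and $\omega(0)=1$, and $\omega$ vanishes outside the unit ball. If $q$ is regular and $|q|\le C$ on $\{U\le3\}$, then $q^\flat:=\omega\cdot(q\circ\pi)$ is bounded by $C$ and $C$-smooth. Moreover,*

$$\|\nabla q^\flat(\theta)\|\ge c\,\omega(\theta)\,\|\nabla_{\pi(\theta)}q\|\qquad\text{whenever }U(\pi(\theta))<2.$$

**Conclusion.** We finish the proof using these three lemmas, which are proved in Appendices A.3 to A.5.

Put $f_z=(q_z-1)^\flat$ and $f_z^\circ=(q_z^\circ)^\flat$. The function $f_z^\circ$ depends on $(z,m)$ only through the set of marked nodes, so there are finitely many such functions. Let $\mathcal Z$ consist of all data points $z$ and one further element for each possible $f_z^\circ$. To an element with function $f$, assign the loss $\frac12+f/C$. For $C$ large this problem belongs to $\mathcal L_{\rm s}$, and it does not depend on $m$.

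Suppose an algorithm has stability at most $\gamma$ and local error at most $c_1\nu^2$, where $c_1$ is a small universal constant. Draw $m$ and $S\sim P_m^n$, and put $\theta=\hat\theta_S$ and $p=\pi(\theta)$. The function $F=\frac1n\sum_if_{z_i}=(Q-1)^\flat$ has $F(0)=-1$. By Markov's inequality, with probability at least $0.9$,

$$\|\nabla F(\theta)\|\le C\sqrt{c_1}\,\nu,\qquad\omega(\theta)\big(1-Q(p)\big)\ge1-10^{-5}.$$

The second inequality gives $Q(p)\le10^{-5}$, and hence $U(p)<2$. Since $Q\ge-2$, it also gives $\omega(\theta)\ge1/4$. Lemma 11 now yields $\|\nabla_pQ\|<\nu$.

We always have $f_z^\circ\ge-1/n$. Therefore Lemma 10 gives

$$\mathbb E\sum_if_{z_i}^\circ(\hat\theta_S)\ge cg^{-3}-1.$$

Let $S^i$ be $S$ with $z_i$ replaced by a fresh draw from $P_m$. Given $m$, the point $z_i$ is independent of $\hat\theta_{S^i}$. Stability and (3) give

$$\mathbb Ef_{z_i}^\circ(\hat\theta_S)\le\mathbb Ef_{z_i}^\circ(\hat\theta_{S^i})+C\gamma\le2/n+C\gamma.$$

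Summing over $i$ and using $n\gamma\ge1$, we obtain $cg^{-3}\le Cn\gamma=Cg^{-3}/C_*$. This is false for large $C_*$. ∎

### A.3 Proof of Lemma 9

**Dependence on earlier blocks.** Let $\Phi(\zeta)$ be the vector of square roots of the probabilities proportional to $e^{A\langle\zeta,y\rangle}$, for $y\in\{\pm1\}^D$. Its derivative in direction $h$ has squared norm $\frac{A^2}4\operatorname{Var}\langle h,y\rangle\le\frac{A^2}4\|h\|^2$.

It follows that the map $(\psi_v,w_{t,v})\mapsto\psi_v\Phi(\bar\zeta_v)$ is $A/2$-Lipschitz in $w_{t,v}$. It is $(1+AM/2)$-Lipschitz in $\psi_v$, because $\bar\zeta_v$ does not vary with $\psi_v$ when $\|\zeta_v\|>M$.

Write $\psi_t=(\psi_v)_{v\in V_t}$, and let $\Delta$ denote the difference between two answers. We obtain $\|\Delta\psi_{t+1}\|\le B\|\Delta\psi_t\|+B\|\Delta x_t\|$, so

$$\|\Delta\psi_t\|\le\sum_{s<t}B^{t-s}\|\Delta x_s\|.$$

Since $Be^{-H}\le1/(2n)$, both $r_{z,t}$ and $b_{z,t}$ are $\epsilon$-Lipschitz in $u=(e^{(t-s)H}x_s)_{s<t}$, with $\epsilon=2/n$. Both are bounded by one. The first is $\lambda$-smooth in $x_t$ for a universal $\lambda\ge1$, and the second does not depend on $x_t$.

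**Smoothing.** We use Ilmanen's insertion argument (see Bernard, 2010), carried out with convex envelopes as in Kirchheim and Kristensen (2001). For $r=r_{z,t}$, set

$$r^+(u,x_t)=\inf_{u'}\Big[r(u',x_t)+\frac{\epsilon^2+\|u-u'\|^2}2\Big],\qquad r^-(u,x_t)=\sup_{u'}\Big[r(u',x_t)-\frac{\epsilon^2+\|u-u'\|^2}2\Big].$$

Then $r-\epsilon^2/2\le r^-\le r\le r^+\le r+\epsilon^2/2$. With $W=\frac\lambda2\|(u,x_t)\|^2$, the function $r^-+W$ is convex and $r^+-W$ is concave. So the convex envelope $G$ of $r^++W$ lies between $r^-+W$ and $r^++W$.

The second differences of $r^++W$ with increment $h$ are at most $2\lambda\|h\|^2$. Translating all points of a convex combination by $\pm h$ shows that the same holds for $G$. As $G$ is also convex, $\tilde r=G-W$ is $\lambda$-smooth. It is within $\epsilon^2/2\le1/n$ of $r$.

A $\mu$-smooth function bounded by $\delta$ has gradient norm at most $2\sqrt{\mu\delta}$. Applying this to $\tilde r$, and to $\tilde r-r$ as a function of $x_t$, gives the gradient bounds. The argument for $b_{z,t}$ is the same, with $x_t$ absent. ∎

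### A.4 Proof of Lemma 10

Write $p=(\tau,x)$, $\ m_{i,v}=m_{v,k_{z_i}(v)}$ and $\xi_{i,v}=z_{i,v}-m_{i,v}$. Let $I_v$ be the set of indices of the samples unmarked at $v$. Put $N_t=\sum_ib_{z_i,t}(x)$, which is nondecreasing in $t$.

**Step 1: the path rarely visits an atypical node.** Call a node $v$ of level at most $K$ *good* if the following three conditions hold.

- (G1) The norms of $m_v^*$ and of all the $m_{i,v}$ lie in $[0.9g,1.1g]$.
- (G2) $\|\sum_i\lambda_i\xi_{i,v}\|^2\le2\sum_i\lambda_i^2$ for all $\lambda\in\mathbb R^n$.
- (G3) $\langle\bar\zeta_v,\ \sum_{i\in I_v}\xi_{i,v}-2\kappa m_v^*\rangle\ge-1$.

We claim that for large $D$, with probability at least $0.9$,

$$\mathbb P_t(v\text{ is not good})\le n^{-4}\quad\text{for all }t\le K. \tag{4}$$

Fix $v$ and condition on all variables at its strict ancestors. The squared norms in (G1) and the inner products $\langle\xi_{i,v},\xi_{j,v}\rangle$ are then averages of $D$ bounded i.i.d. variables. Their means are $g^2$ and $(1-g^2)\mathbf 1_{i=j}$, respectively. So (G1) or (G2) fails with probability at most $\epsilon_D$, where $\epsilon_D\to0$ uniformly in $v$.

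The answer depends on the data, but it cannot concentrate the path on rare nodes. Since $\prod_j(1+\tanh^2(A\bar\zeta_{v,j}))\le e^{A^2M^2}$, every answer satisfies

$$|V_t|\sum_{v\in V_t}\psi_v^4\le e^{KA^2M^2}.$$

This bound does not depend on $D$. By Cauchy–Schwarz, the expected $\mathbb P_t$-mass of the nodes failing (G1) or (G2) is at most $(e^{KA^2M^2}\epsilon_D)^{1/2}$, which tends to zero.

For (G3), note that the labels $k_{z_i}(v)$ are functions of the data. The likelihood therefore factorizes, and all coordinates of all hidden vectors remain independent given $S$. Condition on $S$, on $p$, and on the hidden vectors at the strict ancestors of $v$. This fixes $\psi_v$, $\bar\zeta_v$, $k_*(v)$ and $I_v$.

The Beta posterior of $m_v^*$ has mean $\sum_{i\in I_v}z_{i,v}/(|I_v|+2\kappa)$. Thus $\sum_{i\in I_v}\xi_{i,v}-2\kappa m_v^*$ has independent centered coordinates, each bounded by $(2n+2\kappa)/\sqrt D$. By Chebyshev's inequality, (G3) fails with conditional probability at most $M^2(2n+2\kappa)^2/D$. Sum over $v$ with weights $\psi_v^2$. Markov's inequality and a union bound over $t$ then give (4).

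From now on we assume (4), and the argument is deterministic.

**Step 2: accurate answers mark many samples.** We show that

$$\sum_{t=1}^K\mathbb E_t\langle\zeta_v,m_v^*\rangle\ge10^{-3}gK\quad\Longrightarrow\quad N_{K+1}\ge cg^{-3}. \tag{5}$$

Call $v$ *productive* if it is good, $\|\zeta_v\|\le M$, and $\langle\zeta_v,m_v^*\rangle\ge g/2000$. At each level, the contributions of the other nodes to the left side of (5) are bounded as follows:

- nodes that are not good contribute at most $n^{-2}$;
- good nodes with $\|\zeta_v\|>M$ contribute at most $1.1g/M$;
- the remaining unproductive nodes contribute at most $g/2000$.

At a productive node the inner product is at most $1.1Mg$. The premise of (5) therefore gives $\sum_t\mathbb P_t(v\text{ is productive})\ge cK$.

Fix a productive $v$ and put $\rho_i=\langle\zeta_v,\xi_{i,v}\rangle$. By (G3), $\sum_{i\in I_v}\rho_i\ge\kappa g/1000-1$. By (G2), $\sum_i\rho_i^2\le2M^2$. The terms with $\rho_i\le1/n$ add up to at most one. Since $g$ is small, Cauchy–Schwarz shows that at least $cg^{-2}$ indices $i\in I_v$ have $\rho_i>1/n$.

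For such an index, consider the next step $(y,o)$ of the path. Using $|\tanh s-s|\le s^2$, we have for large $D$

$$\mathbb E_y\langle y,\xi_{i,v}\rangle\ge A\rho_i-2A^2M^2/\sqrt D\ge2J,\qquad\operatorname{Var}_y\langle y,\xi_{i,v}\rangle\le2.$$

So with probability at least $1/2$ we have $\langle y,z_{i,v}-m_v^*\rangle\ge J$, in which case $z_i$ becomes marked. Hence $N_{t+1}-N_t\ge cg^{-2}\,\mathbb P_t(v\text{ is productive})$. Summing over $t$ proves (5).

**Step 3: the truncation $\sigma$ affects few samples.** Put

$$s_i=s_{z_i}(p),\qquad e_i=\sum_ta_t(\tau)\,\mathbb E_t\big[\langle\zeta_v,\xi_{i,v}\rangle\mathbf 1_{v\text{ good}}\big].$$

By (G2), $\sum_ie_i^2\le2K^2$. By (G1), (4) and Lemma 9,

$$|s_i-e_i|\le K(1.1g+n^{-2}+n^{-1})\le1/4.$$

If $|s_i|>1/2$, then $|e_i|>1/4$ and $|s_i|\le8e_i^2$. Consequently

$$\#\{i:\sigma'(s_i)\ne1\}\le32K^2,\qquad\sum_i|\sigma(s_i)-s_i|\le16K^2. \tag{6}$$

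Let $\bar z_v=\frac1n\sum_i\lambda_iz_{i,v}$, where either all $\lambda_i=1$ or all $\lambda_i=\sigma'(s_i)$. At a good node,

$$\|\bar z_v-m_v^*\|\le2.2g\,\frac{n-|I_v|+32K^2}{n}+\sqrt{2/n}.$$

At any node this distance is at most $2$. Since $n\ge g^{-3}$, we have $K^2/n=o(1)$ and $n^{-1/2}=g\cdot o(1)$. Also $\mathbb E_t(1-|I_v|/n)^2\le N_t/n$. Therefore

$$N_t\le10^{-10}n\quad\Longrightarrow\quad\big(\mathbb E_t\|\bar z_v-m_v^*\|^2\big)^{1/2}\le10^{-4}g. \tag{7}$$

**Step 4: locating the stationary points.** Assume $\|\nabla_pQ\|<\nu$ and $Q(p)\le10^{-5}$. If $\tau<(K+1)H$ lies in none of the intervals $[tH,tH+1]$, $1\le t\le K$, then $\partial_\tau Q=-\nu$, which is excluded. So either $\tau\in[tH,tH+1]$ for some $t\le K$, or $\tau\ge(K+1)H$. In the latter case put $t=K+1$.

In both cases $\sum_iq_{z_i}^\circ(p)\ge N_t-1$, so it suffices to show $N_t\ge cg^{-3}$. Since $n\ge g^{-3}$, we may assume $N_t\le10^{-10}n$.

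*The case $t\le K$ is impossible.* Take $\lambda_i=\sigma'(s_i)$, and put $u=g^{-1}(\psi_v\bar z_v)_{v\in V_t}$ and $w=w_t$. By (4), (7) and (G1), we have $1/2\le\|u\|\le2$.

The terms of $s_z$ after the $t$-th vanish at $p$, and those before it do not depend on $x_t$. Lemma 9 gives

$$\nabla_{x_t}Q=g\Big[w-a_t\sqrt{1-\|w\|^2}\,\big(u-\langle w,u\rangle w\big)\Big]+O(1/n).$$

The chart scales $x_t$ by a factor of at most $e$, so $\|\nabla_{x_t}Q\|\le e\nu$. The bracket therefore has norm at most $10^{-3}$. It follows that $\|w\|\le2\sqrt{1-\|w\|^2}+10^{-3}$, and hence $1-\|w\|^2\ge1/9$. Taking the inner product of the bracket with $u$ gives

$$\langle w,u\rangle\ge a_t(1-\|w\|^2)^{3/2}\|u\|^2-0.002\ge\frac{a_t}{108}-0.002.$$

Since $1/432>0.0023$ and $a_t'\ge0$,

$$\partial_\tau Q=-\nu+g\,a_t'\Big[\frac{a_t}{108}-\frac1{432}-\langle w,u\rangle+O\Big(\frac1{gn}\Big)\Big]\le-\nu.$$

This contradicts $\|\nabla_pQ\|<\nu$.

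*The case $t=K+1$.* Now $a_1=\dots=a_K=1$. Since $Q(p)\le10^{-5}\le10^{-4}gK$,

$$\frac1n\sum_i\sigma(s_i)=U(p)-Q(p)\ge\Big(\frac1{432}-4\cdot10^{-4}\Big)gK\ge1.9\cdot10^{-3}gK.$$

By (6) and Lemma 9, replacing $\sigma(s_i)$ with $\sum_{j\le K}r_{z_i,j}(x)$ changes the left side by at most $(16K^2+K)/n=gK\cdot o(1)$. After this replacement the left side equals $\sum_j\mathbb E_j\langle\zeta_v,\bar z_v\rangle$, with all $\lambda_i=1$.

Because $N_j\le N_{K+1}$, estimate (7) applies at every level. Replacing $\bar z_v$ with $m_v^*$ thus costs at most $10^{-4}gK$. The premise of (5) holds, and so $N_{K+1}\ge cg^{-3}$. ∎

### A.5 Proof of Lemma 11

We embed $X$ in a sphere, with uniform control in every chart, and then use a tubular neighborhood.

**A feature map.** Let $\varphi(s)\in\ell_2(\mathbb Z)$ be the unit vector whose $k$-th coordinate is proportional to

$$\exp\Big(-\frac1{4-(s-k)^2}\Big)\mathbf 1_{|s-k|<2}.$$

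The ratio $\varphi_{k+1}/\varphi_k$ has positive derivative wherever both coordinates are positive. Hence $\varphi$ is a smooth injective curve with nonzero velocity. Also $\varphi(s+1)$ is a shift of $\varphi(s)$, and $\varphi(s)\perp\varphi(s')$ for $|s-s'|\ge4$. By compactness,

$$\|\varphi(s)-\varphi(s')\|\ge c\min\{1,|s-s'|\}.$$

For a vector $u$ of any finite dimension, set $\Gamma(u)=\bigotimes_j\varphi(u_j)$. The inner product $\langle\Gamma(u),\Gamma(u')\rangle$ is the product of the nonnegative numbers $1-\frac12\|\varphi(u_j)-\varphi(u_j')\|^2$. Therefore

$$\|\Gamma(u)-\Gamma(u')\|\ge c\min\{1,\|u-u'\|\}.$$

The first three derivatives of $\Gamma$ are bounded independently of the dimension. To see this, fix a unit vector $h$ and consider, near the origin,

$$G(s,s')=\log\langle\Gamma(u+sh),\Gamma(u+s'h)\rangle=\sum_j\log\langle\varphi(u_j+sh_j),\varphi(u_j+s'h_j)\rangle.$$

At the origin, $G$ and its first derivatives vanish. Its derivatives of order $2\le k\le6$ are bounded by $C\sum_j|h_j|^k\le C$. For $k\le3$, the $k$-th derivative of $\Gamma$ in direction $h$ thus has squared norm $\partial_s^k\partial_{s'}^ke^G(0,0)\le C$. Polarization bounds the mixed derivatives.

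**The embedding.** Define the unit vector

$$\Theta(\tau,x)=\big(\varphi_k(\tau)\,\Gamma(\Lambda_kx)\big)_{k\in\mathbb Z}$$

in the corresponding Hilbert direct sum, and put $\Theta_p=\Theta\circ\chi_p$. On the unit ball of the chart, only indices with $|k-\tau|<3$ contribute. For these, the singular values of $\Lambda_k\Lambda_\tau^{-1}$ lie in $[e^{-3},e^3]$. So the first three derivatives of $\Theta_p$ are bounded by $C$ on that ball.

We also have

$$\|\Theta(\tau,x)-\Theta(\tau',x')\|^2=\|\varphi(\tau)-\varphi(\tau')\|^2+\sum_k\varphi_k(\tau)\varphi_k(\tau')\,\|\Gamma(\Lambda_kx)-\Gamma(\Lambda_kx')\|^2.$$

If $|\tau-\tau'|\le1$, the integer $k$ nearest to $\tau$ satisfies $\varphi_k(\tau)\varphi_k(\tau')\ge c$. Otherwise the first term is at least $c$. Hence, for a universal $c_0>0$ and all $h$,

$$\|\Theta_p(h)-\Theta_p(0)\|\ge c_0\min\{1,\|h\|\}. \tag{8}$$

In particular, all singular values of $\Theta_p'(0)$ are at least $c_0$.

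**The projection.** Let $\rho$ be a small universal constant, and suppose $\|\theta-\Theta(p)\|<\rho$. By (8), the function $h\mapsto\frac12\|\Theta_p(h)-\theta\|^2$ attains its minimum, and does so only in $\|h\|\le2\rho/c_0$. On $\|h\|\le3\rho/c_0$ its Hessian

$$\mathsf H=\Theta_p'^{\top}\Theta_p'+\langle\Theta_p-\theta,\Theta_p''\rangle$$

lies between $c_0^2I/2$ and $CI$. The minimizer $h(\theta)$ is therefore unique. By the implicit function theorem, its first two derivatives are bounded by $C$, and $h'=\mathsf H^{-1}\Theta_p'^{\top}$.

Let $\delta(\theta)$ be the distance from $\theta$ to $\Theta(X)$. Where $\delta<\rho$, let $\pi(\theta)=\chi_p(h(\theta))$ be the parameter of the nearest point. Elsewhere put $\pi=(0,0)$. Set

$$\omega=\omega_1(\delta^2)\,\omega_2(U\circ\pi).$$

Here $\omega_1$ and $\omega_2$ are fixed smooth functions with values in $[0,1]$. We require $\omega_1(0)=1$ and $\omega_1=0$ on $[\rho^2/4,\infty)$, and $\omega_2=1$ on $(-\infty,2]$ and $\omega_2=0$ on $[3,\infty)$. The chain rule shows that $q^\flat$ is bounded and locally $C$-smooth with one universal constant. It is therefore $C$-smooth.

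Suppose that $\omega(\theta)>0$ and that $p=\pi(\theta)$ has $U(p)<2$. Using the chart at this $p$,

$$\nabla q^\flat(\theta)=2\omega_1'(\delta^2)\,q(p)\,\big(\theta-\Theta(p)\big)+\omega(\theta)\,\Theta_p'(0)\,\mathsf H^{-1}\nabla_pq.$$

The first term is orthogonal to the range of $\Theta_p'(0)$. The second lies in that range and has norm at least $c\,\omega(\theta)\|\nabla_pq\|$. This proves the gradient bound.

**Finite dimension.** On the compact set $\{U\le4\}$, only finitely many coordinates of $\Theta$ are nonzero. Restrict all functions to the span of these coordinates. This span contains the range of $\Theta_p'(0)$ whenever $U(p)<2$, so the gradient bound is preserved. Finally, substitute $\Theta(0,0)+3\theta$ for $\theta$. This puts the initial point at $0$ and the support of $\omega$ in the unit ball. ∎

## Appendix B. Stability bounds

### B.1 Proof of Proposition 5

Let $\theta$ and $\theta'$ be the outputs on neighboring samples. The two objectives are $(\alpha+\lambda)$-strongly convex, and their difference is $2L/n$-Lipschitz. Adding the two quadratic growth inequalities gives $(\alpha+\lambda)\|\theta-\theta'\|^2\le\frac{2L}n\|\theta-\theta'\|$. This yields the stability bound.

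For $u\in\Omega$ put $w=u-\theta$. Optimality gives $\langle\nabla F_S(\theta)+\lambda\theta,w\rangle\ge0$. Hence

$$F_S(\theta)-F_S(u)\le\lambda\langle\theta,w\rangle-\frac\alpha2\|w\|^2\le\lambda R\|w\|-\Big(\lambda+\frac\alpha2\Big)\|w\|^2\le\frac{\lambda^2R^2}{2\alpha+4\lambda}.\qquad∎$$

### B.2 Proof of Proposition 6

A gradient step is a Lipschitz map whose Jacobian is almost everywhere symmetric with spectrum in $[0,1-\eta\alpha]$. Projection is nonexpansive. Run the method on neighboring samples, using the same indices in the case of SGD. The expected distance $\Delta_t$ between the iterates satisfies

$$\Delta_{t+1}\le(1-\eta\alpha)\Delta_t+2\eta L/n.$$

Unrolling this recursion and multiplying by $L$ proves the claim. ∎

### B.3 Proof of Proposition 7

Take $\beta=R=1$, so that all gradients have norm at most $\sqrt2$. Put $N=\lceil26\log(4k^3)\rceil$. Start at $0$ and run at most $2k$ epochs of $k$ iterations each.

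In the first iteration of an epoch, let $v$ be the average gradient of $Nk^2$ fresh draws. In each later iteration, take $Nk$ fresh draws and add to $v$ the average difference of their gradients at the current and previous points. If $\|v\|\le2/k$, stop. Otherwise move by $-v/(k\|v\|)$. Return the last point.

Within an epoch, $v-\nabla F$ is a martingale with one increment per draw. The squares of the bounds on the increments add up to at most

$$\frac9{Nk^2}+\frac4{Nk^2}=\frac{13}{Nk^2}.$$

We use the following inequality of Pinelis (1994, Theorem 3.5). A Hilbert-space martingale started at zero, with increments bounded by $d_j$, ever reaches norm $u$ with probability at most $2\exp(-u^2/(2\sum_jd_j^2))$. Thus $\|v-\nabla F\|\le1/k$ throughout the run, except with probability at most $4ke^{-N/26}\le k^{-2}$.

On this event each move lowers $F$ by more than $1/(2k^2)$. The method therefore stops within its budget, at a point with $F(\theta)\le F(0)$ and $\|\nabla F(\theta)\|\le3/k$. On the complementary event $e_F\le1$. Hence $\mathbb E\,e_F\le6/k^2$.

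At most $4Nk^3$ draws are used. When they are uniform indices into $S$, a given index is drawn with probability at most $4Nk^3/n$. If the changed index is never drawn, the runs on two neighboring samples coincide. Since losses lie in $[0,1]$, the stability is at most $4Nk^3/n$. ∎
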